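\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Bundling Many Power-Law Items:\\ A Sharp Threshold for Exact Optimality under Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
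\maketitle

\begin{abstract}
Pricing only the grand bundle is asymptotically optimal when an additive bidder has independent values for many items. We determine when it is \emph{exactly} optimal, among all randomized mechanisms, for power-law values. The items fall into finitely many classes with positive limiting proportions. Each class has a smooth positive density on $(0,\infty)$ that behaves like a power at both ends, has tail index greater than $2$, and is otherwise arbitrary. We define a number $\kappa$ by a variational problem over convex functions of one variable. If $\kappa>1$, the grand bundle is optimal for every sufficiently large number of items. If $\kappa<1$, it is strictly suboptimal for every sufficiently large number of items. For two classes with concave elasticities we compute $\kappa$ in closed form, and find that exact optimality holds on an open set of non-identical distributions. The proof rests on the fact that a large deviation of a power-law sum can be caused by a single item. The boundary case $\kappa=1$ is left open.
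\end{abstract}

\section{Introduction}

In the \emph{multiple-good monopoly problem}, a seller of $n$ items seeks the mechanism that extracts the most expected revenue from one additive bidder with independent values. For one item a posted price is optimal~\cite{Myerson}. For two items the seller may need a continuum of lotteries~\cite{DDT13}. Simple mechanisms achieve a constant fraction of the optimum~\cite{BILW}, and by the law of large numbers a single price for the grand bundle extracts almost the whole surplus from many comparable items~\cite{Armstrong,BB}. These facts do not say whether any mechanism does strictly better than the grand bundle.

For two items, sufficient conditions for exact optimality of the grand bundle appear in~\cite{HH,HN,MHJ}. Daskalakis, Deckelbaum and Tzamos~\cite{DDT13} give a condition for any $n$ in terms of stochastic dominance. They verify it for two non-identical power-law items, with densities $5(1+x)^{-6}$ and $6(1+x)^{-7}$, using a two-dimensional tool. In~\cite{DDT17} they obtain a necessary and sufficient condition on bounded type spaces, which consists of two dominance relations between measures in $\bR^n$. Such relations are hard to check, and few instances are solved for large $n$. Bundling is optimal for i.i.d.\ exponential items~\cite{Giannakopoulos}. For i.i.d.\ uniform items on $[c,c+1]$ it is optimal if $c$ is large given $n$, and suboptimal if $n$ is large given $c$~\cite{DDT17}. The case $c=0$ was recently solved for all $n$~\cite{BC}, confirming a conjecture of~\cite{GK}. Chen~\cite{Chen} solves some families of exchangeable values for all $n$. Ibragimov and Walden~\cite{IW} study heavy-tailed values, but compare ways of grouping items into bundles and do not optimize over all mechanisms.

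We take the power-law example of~\cite{DDT13} to many items. Throughout, the items belong to finitely many classes with positive limiting proportions, and each class has a power-law density with tail index $\alpha_j>2$ in the sense of Definition~\ref{def:power}. Our results are as follows.

\begin{enumerate}
\item Theorem~\ref{thm:main} gives a sharp threshold. For the number $\kappa$ of Definition~\ref{def:kappa}, the grand bundle is optimal for all large $n$ if $\kappa>1$, and suboptimal for all large $n$ if $\kappa<1$. We assume no monotonicity of densities, hazard rates or virtual values.

\item Theorem~\ref{thm:two} evaluates $\kappa$ for two classes with concave elasticities. Let $\lambda_1\le\lambda_2$ be their mean-to-variance ratios, and let $a_2$ be the share of the total variance due to class~$2$. Then $\kappa>1$ if and only if
\[
a_2\,(\alpha_2-2)\,(\lambda_2/\lambda_1-1)^2<1 .
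\]
\begin{itemize}
\item For the two densities of~\cite{DDT13} this holds in all positive proportions.
\item If the second density is replaced by $7(1+x)^{-8}$, the threshold is crossed when the ratio of the class sizes passes $525/409$.
\end{itemize}

\item Corollary~\ref{cor:dense} shows that every instance of our model can be moved into the regime $\kappa>1$ by an arbitrarily small contamination with a tail index close to $2$.
\end{enumerate}

To our knowledge, no earlier result establishes exact optimality of bundling for all large $n$ on an open set of parameters of independent, non-identical items. We do not settle the case $\kappa=1$ or tail indices $\alpha_j\le 2$, and we give no explicit bound on how large $n$ must be.

The quantity $\alpha_j-2$ has a probabilistic origin. A sum of $n$ power-law variables of unit variance exceeds its mean by less than $\sqrt{(\alpha-2)n\log n}$ through many small contributions, and by more than this through one large value~\cite{Nagaev}. The optimal bundle price lies below the mean by an amount of the same order. A new menu option is profitable only if it attracts the right types near that price, and types with one large value may outnumber them.

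We use the signed measure of~\cite{DDT13,MV}, and the two inequalities we prove are versions of the dominance relations of~\cite{DDT17}. Vector fields serve as dual certificates in~\cite{GK,HH}, and the kernel $\tau$ below comes from Stein's method~\cite{Stein}. The main new steps are Lemma~\ref{lem:absorb} and Proposition~\ref{prop:below}, which turn the possibility of one large value into inequalities valid for every convex utility.

\section{Revenue as a Signed Integral}

A mechanism is incentive compatible and individually rational exactly when the bidder's utility $u:\bR^n_{\ge0}\to\bR$ is nonnegative and convex and the allocation is a subgradient of $u$ in $[0,1]^n$~\cite{Rochet}. If $X$ is the random type, the expected revenue is $\E[X\cdot\nabla u(X)-u(X)]$.

\begin{definition}\label{def:power}
A positive $C^2$ probability density $f$ on $(0,\infty)$ is a \emph{power-law density with tail index $\alpha$} if its \emph{elasticity} $\eta(x)=-xf'(x)/f(x)$ has finite limits $\eta(0+)<1$ and $\eta(\infty)=\alpha+1$, and $x\eta'(x)$ is bounded.
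\end{definition}

Examples are $\alpha(1+x)^{-\alpha-1}$, the log-logistic, Burr and beta prime densities, and any positive $C^2$ modification of these on a compact subinterval of $(0,\infty)$.

Fix power-law densities $f_1,\dots,f_k$ with tail indices $\alpha_j>2$. The $n$th instance has $n$ independent items, of which $n_j$ belong to \emph{class} $j$ and have density $f_j$. We assume $n_j/n\to\pi_j>0$. Let $V_j$ have density $f_j$, distribution function $F_j$, mean $m_j$ and variance $\sigma_j^2$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

\paragraph{Tuples.}
For a tuple $g=(g_1,\dots,g_k)$ of functions on $(0,\infty)$, we write $g(x_i)$ for $g_j(x_i)$, where $j$ is the class of item $i$. A tuple \emph{lives on} class $j$ if its other entries vanish. Put
\[
\bar g=\frac1n\sum_i g(x_i),\qquad \av{g}=\sum_j\pi_j\E g_j(V_j),\qquad
\av{g,h}=\sum_j\pi_j\Cov\big(g_j(V_j),h_j(V_j)\big).
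\]
The last expression defines a Hilbert space $\cH$ of tuples modulo constants, with norm $\|\cdot\|$. Let $\iota$ be the tuple of identity functions, and let $m=\av{\iota}$ and $\sigma=\|\iota\|$.

\paragraph{Scales.}
Let $S=\sum_ix_i$, and set
\[
M=\E S,\quad B^2=\Var S,\quad N=\frac MB,\quad t=\frac{S-M}{B},\quad \theta=\sqrt{\frac{\log n}{n}},\quad R=n\theta .
\]
Fix $\alpha_0\in(2,\min_j\alpha_j)$ and any $\eps\in(0,1/4)$ with $\alpha_0(1/2-\eps)>1$. Our truncation level is $\ell=n^{1/2-\eps}$, so that $n\ell^{-\alpha_0}\le n^{-c}$. We also fix a smooth nonincreasing function $\zeta$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and put $\zeta_K(x)=\zeta(x/K)$.

\paragraph{Vector fields.}
Let $\mathbf f$ be the joint density. For a vector field $b$, put $\cD b=-\operatorname{div}(\mathbf f b)/\mathbf f$. We identify a tuple $\ph$ with the field whose $i$th component is $\ph(x_i)$. Then
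\[
\cD\ph=\sum_iD\ph(x_i),\qquad\text{where } D\ph=\eta\ph/x-\ph' .
\]
We write $\xi(\ph)=\cD\ph/R$. A $C^2$ tuple $\ph$ is a \emph{regular field} if $\ph/x$, $\ph'$ and $x\ph''$ are bounded. In that case $D\ph$ and $x(D\ph)'$ are bounded, and $\av{h,D\ph}=\av{\ph h'}$ for Lipschitz $h$. In particular $\av{h,\eta}=\av{\iota h'}$ and $\av{\iota,\eta}=m$.

Let $H=\cD\iota=\sum_i(\eta(x_i)-1)$, and note that $|H|\le Cn$. Integration by parts, as in~\cite{DDT13}, shows that the revenue is
\begin{equation}\label{eq:rev}
\E[X\cdot\nabla u-u]=\int u\,d\mu,\qquad d\mu=(H-1)\,\mathbf f\,dx .
\end{equation}

\paragraph{The Stein kernel.}
By Karamata's theorem, $F_j\sim xf_j/(1-\eta_j(0+))$ at $0$ and $1-F_j\sim xf_j/\alpha_j$ at infinity. Hence
\begin{equation}\label{eq:hazard}
\min(F_j,1-F_j)\le Cxf_j .
\end{equation}
It follows that if $g$ is $C^1$ with $g$ and $xg'$ bounded, then $g$ minus its class means equals $D\ph$ for a regular field $\ph$.

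The kernel $\tau_j(x)=f_j(x)^{-1}\int_0^x(m_j-y)f_j(y)\,dy$ is positive. It satisfies $D\tau_j=x-m_j$, $\E\tau_j(V_j)=\sigma_j^2$, and $\av{h,\iota}=\av{\tau h'}$ for Lipschitz $h$. At $0$, the ratio $\tau_j(x)/x$ has a positive limit, which we denote by $\tau_j'(0)$. At infinity, $\tau_j\sim x^2/(\alpha_j-1)$ and $\tau_j'\sim 2x/(\alpha_j-1)$. Each $\tau\zeta_K$ is a regular field.

Let $\tilde m_j=\E[V_j\mid V_j\le\ell]$, so that $0\le m_j-\tilde m_j\le C\ell/n$. The kernel of this truncated distribution is
$\tilde\tau_j=(\tau_j-(m_j-\tilde m_j)F_j/f_j)\one_{x\le\ell}$. It is Lipschitz, and
\begin{equation}\label{eq:tautilde}
0\le\tilde\tau\le\tau\le Cx(1+x),\qquad |\tilde\tau'|\le C\ell,\qquad
\cD\tilde\tau=\sum_i(x_i-\tilde m)\one_{x_i\le\ell}\le S-M+C\ell .
\end{equation}

\paragraph{The bundle price.}
The next two lemmas are proved in Appendix~\ref{app:tilt}. Let $\Phi$ be the standard normal distribution function and let $\cA=\{\max_iX_i\le\ell\}$.

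\begin{lemma}\label{lem:tilt}
Let $g,\tilde g$ be tuples, possibly depending on $n$, that have mean zero on each class and are bounded in absolute value by $C(1+x)$. Let $G=\sum_ig(X_i)$ and $\tilde G=\sum_i\tilde g(X_i)$. Then $\log\E[e^{\theta G};\cA]=\theta^2\Var G/2+o(1)$. Under the probability measure proportional to $e^{\theta G}\one_{\cA}\mathbf f$, the sum $\tilde G$ has mean $\theta\Cov(G,\tilde G)+O(n^{1/2-c})$ and variance $\Var\tilde G+O(n^{1-c})$, and the distribution function of $(S-M-\theta\Cov(G,S))/B$ is uniformly within $O(n^{-c})$ of $\Phi$.
\end{lemma}

\begin{lemma}\label{lem:price}
Let $p$ be an optimal price for the grand bundle and let $t_p=(p-M)/B$. Then $\mu(S>p)=0$, $t_p\to-\infty$, and $N\Phi'(t_p)\to1$. In particular $t_p^2=\log n+O(1)$ and $p=M-(1+o(1))\sigma R$.
\end{lemma}

We fix such a price and write $Z=\{S\le p\}$ and $W=\{S>p\}$.

\section{The Threshold for Grand Bundling}

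\begin{definition}\label{def:kappa}
A tuple $h$ of convex Lipschitz functions is a \emph{target} if
\[
\av{h,\iota}=-\sigma\qquad\text{and}\qquad\av{h,\eta}\ge0 .
\]
For any convex Lipschitz tuple, let $\beta_j=h_j'(\infty)$, and let $r_j(h)$ be the squared distance in $\cH$ from $h$ to the span of $h-\beta_j^+\iota$. Define
\[
\kappa=\inf_{h\text{ a target}}\ \max_j\ \frac{r_j(h)}{\alpha_j-2},
\]
with $\kappa=\infty$ if there is no target.
\end{definition}

For a target $h$, put $G=\|h+\iota/\sigma\|^2=\|h\|^2-1$. Computing the projection gives
\begin{equation}\label{eq:r}
r_j(h)=\frac{(\sigma\beta_j^+)^2\,G}{G+(1+\sigma\beta_j^+)^2},
\end{equation}
which is nondecreasing in both $G$ and $\beta_j$.

\begin{theorem}\label{thm:main}
Let $f_1,\dots,f_k$ be power-law densities with tail indices $\alpha_j>2$, and let the class proportions converge to positive limits.
\begin{enumerate}
\item[(a)] If $\kappa>1$, then for all sufficiently large $n$, offering only the grand bundle at price $p$ is optimal among all incentive compatible, individually rational mechanisms.
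\item[(b)] If $\kappa<1$, then for all sufficiently large $n$, some such mechanism earns strictly more than every price for the grand bundle.
\end{enumerate}
\end{theorem}

The following informal picture is not used in the proofs. Think of $h$ as describing types whose class-$j$ values look like a sample from $(1+\theta h_j)f_j$. Such types have probability about $n^{-\|h\|^2/2}$. The first condition on a target says that they value the bundle at about $p$. The second says that $\mu$ is nonnegative there, so the seller would like to raise their utility. Convexity of $h$ lets the seller design options aimed at them. But these options also attract types with one very large value in class $j$. That value costs a factor $n^{-(\alpha_j-2)/2}$ in probability, while allowing the remaining values to be more typical by a factor $n^{r_j(h)/2}$.

We prove part (a) in Sections~\ref{sec:weights}--\ref{sec:above} and part (b) in Section~\ref{sec:beat}.

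\section{Weighting Types by a Convex Function}\label{sec:weights}

Call a function \emph{symmetric} if it is invariant under permutations of the items within each class. Averaging $u$ over these permutations preserves feasibility and revenue, so it suffices to consider symmetric $u$. If $w$ is symmetric and convex, and items $i,l$ of the same class have $x_i\le x_l$, then moving value from $x_i$ to $x_l$ cannot decrease $w$. In particular $\partial_iw\le\partial_lw$ wherever $w$ is differentiable.

\begin{definition}
A probability measure $Q$ is \emph{admissible} if its density is proportional to $w(x)\gamma(S)\mathbf f(x)$, where $w\ge0$ is symmetric, convex and Lipschitz, and $\gamma\ge0$ is bounded, measurable and zero outside $(0,2M]$. An event holds \emph{overwhelmingly} if its complement has $Q$-probability $O(n^{-10})$, uniformly over admissible $Q$.
\end{definition}

The likelihood ratio associated with the map $x_i\mapsto x_i+\ph(x_i)$ is
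\[
\Lambda_\ph(x)=\prod_i\frac{(1+\ph'(x_i))\,f(x_i+\ph(x_i))}{f(x_i)} .
\]
Let $\ph$ be regular and let $s$ be bounded. The logarithm of one factor of $\Lambda_{s\theta\ph}$ is
\[
-s\theta D\ph-\tfrac12s^2\theta^2\big(\ph'^2+\ph^2(\eta/x)'\big)
\]
plus a remainder that is $O(\theta^2)$ uniformly and $o(\theta^2)$ on compact subsets of $(0,\infty)$. The function in parentheses is bounded and continuous, and integration by parts shows that it has the same mean as $(D\ph)^2$. Thus $\log\Lambda_{s\theta\ph}=(-s\xi(\ph)+O(1))\log n$ uniformly in $x$. Along types whose empirical distribution in each class converges weakly to $f_j$, we have more precisely
\begin{equation}\label{eq:taylor}
\log\Lambda_{s\theta\ph}=\big(-s\xi(\ph)-\tfrac12s^2\|D\ph\|^2+o(1)\big)\log n .
\end{equation}

The next lemma uses the largest value in a class to absorb changes in the other values. For a power-law density this costs only a polynomial factor.

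\begin{lemma}\label{lem:absorb}
Let $C_0=\max_j\sup|\eta_j|$. For large $n$ and every admissible $Q$:
\begin{enumerate}
\item[(i)] If $\ph\ge0$ is a fixed regular field living on one class, then $\E_Q\Lambda_{-\theta\ph}\le2n^{C_0}$.
\item[(ii)] If $g$ lives on one class, is nondecreasing and satisfies $0\le g\le A$, then for all $y$,
\[
Q\Big(\sum_ig(x_i)>y+A\Big)\le n^{C_0}\Pr\Big(\sum_ig(X_i)>y\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j$ be the class. Condition on the values in all other classes and on the sum $s$ of the values in class $j$. This fixes $S$. By symmetry we may also condition on the first item of the class being its largest. The other $n_j-1$ values $z$ then have density proportional to
\[
\Omega(z)\,f_j\Big(s-\sum_iz_i\Big)\prod_if_j(z_i),\qquad
\Omega(z)=w\Big(s-\sum_iz_i,\,z\Big)\one\Big\{s-\sum_iz_i\ge\max_iz_i\Big\}.
\]
Lowering $z_i$ moves value to the largest item, so $\Omega$ is nonincreasing in each coordinate. The largest value lies in $[s/n,s]$, where $f_j$ varies by a factor of at most $n^{C_0}$. The conditional law of $z$ is therefore at most $n^{C_0}\Omega/\E\Omega$ times the product law.

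For (ii), Harris's inequality~\cite{BLM} gives $\E[\Omega;U]\le\E\Omega\cdot\Pr(U)$ for each increasing event $U$, and the largest item contributes at most $A$.

For (i), the map $z\mapsto z-\theta\ph(z)$ is a bijection of the open orthant that does not raise any coordinate. Changing variables,
\[
\E\Omega=\E\big[\Omega(z-\theta\ph(z))\Lambda_{-\theta\ph}(z)\big]\ge\E[\Omega\Lambda_{-\theta\ph}].
\]
The factor of $\Lambda_{-\theta\ph}$ belonging to the largest item is at most $2$.
\end{proof}

\begin{lemma}\label{lem:typical}
Each of the following holds overwhelmingly, for fixed $\ph$ or $g$.
\begin{enumerate}
\item[(i)] $\xi(\ph)\le C_\ph$ if $\ph\ge0$ is regular. In particular $H\le CR$.
\item[(ii)] $|\cD\ph|\le C_\ph(R+|H|)$ if $\ph$ is regular. Consequently $|\sum_i(g(x_i)-\E g(X_i))|\le C_g(R+|H|)$ if $g$ is $C^1$ with $g$ and $xg'$ bounded.
\item[(iii)] At most $C$ values exceed $\ell$.
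\item[(iv)] $\sum_ig(\min(x_i,\ell))\le\sum_i\E g(X_i)+Cn^{1-\eps/2}$ if $g$ is nondecreasing and $0\le g\le C(1+x^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat the classes one at a time. Part (i) follows from Lemma~\ref{lem:absorb}(i) and Markov's inequality, because $\Lambda_{-\theta\ph}\ge n^{\xi(\ph)-C}$. For (ii), apply (i) to the nonnegative fields $C\iota\pm\ph$. Parts (iii) and (iv) follow from Lemma~\ref{lem:absorb}(ii). Under the prior, $L$ or more values exceed $\ell$ with probability at most $(Cn\ell^{-\alpha_0})^L$. The summands in (iv) are at most $C\ell^2$ and have total variance at most $Cn\ell^2$, so Bernstein's inequality gives failure probability at most $\exp(-cn^\eps)$.
\end{proof}

\section{Below the Bundle Price}\label{sec:below}

When $\kappa>1$, no symmetric convex function can concentrate its weight on types at or below the price for which $\mu$ is positive.

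\begin{proposition}\label{prop:below}
If $\kappa>1$, there is $\delta>0$ such that $Q_n(H\ge-\delta R)\to0$ for every sequence of admissible measures $Q_n$ supported on $\{S\le p+o(R)\}$.
\end{proposition}

\begin{proof}
Suppose that the conclusion fails for some small $\delta$. We show that $\kappa\le1+C\delta$, with $C$ depending only on the $f_j$ and $\pi_j$. Let $w$ and $\gamma$ be the weights defining $Q=Q_n$.

\medskip\noindent\textbf{Step 1: a limit point.}
Regard $\xi$ as a random point of the compact product space with one coordinate in $[-\infty,\infty]$ for each regular field. There is a point $\Xi$ with $\Xi(\iota)\ge-\delta$ such that $\limsup_nQ_n(\xi\in U)>0$ for every neighborhood $U$ of $\Xi$. Otherwise finitely many neighborhoods of vanishing probability would cover the compact set $\{\Xi:\Xi(\iota)\ge-\delta\}$. By Lemma~\ref{lem:typical}(i) and (ii), all coordinates of $\Xi$ are finite. Hence $\Xi$ is linear.

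Given any countable list of regular fields, there are, along a subsequence, $C^1$ cutoffs $\psi=\psi_n$ with values in $[0,1]$ such that
\begin{equation}\label{eq:psi}
\E_Q\psi\ge(\log n)^{-1/4},\qquad |x_i\partial_i\psi|\le(\log n)^{1/4}/R,
\end{equation}
and $\xi(\ph)\to\Xi(\ph)$ uniformly on the support of $\psi$ for each listed $\ph$. To construct the $L$th cutoff, multiply bumps of width $1/L$ in the variables $\xi(\ph)-\Xi(\ph)$ over the first $L$ fields. Then $|x_i\partial_i\psi|\le C_L/R$, and $\E_Q\psi\ge c_L$ for infinitely many $n$, so a large enough such $n$ satisfies~\eqref{eq:psi}.

In each argument below, the list contains the regular fields used in that argument. It also contains fields for which the functions $D\ph$ form a convergence-determining family on each class. Since $\overline{D\ph}=\theta\xi(\ph)\to0$, the empirical distributions converge to the $f_j$ uniformly on the support of $\psi$. So~\eqref{eq:taylor} applies there. Our conclusions concern only $\Xi$, so the subsequence may change between arguments.

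Let $\E_\psi$ denote expectation under the probability measure proportional to $\psi Q$. Consider a locally Lipschitz field $b$ with $\sum_ib_i=0$ and $\E_Q[\sum_i|b_i|/x_i;\,\psi>0]=O(n)$. In our uses, $b_i/x_i$ and $\cD b$ are bounded on bounded parts of the support of $\psi$ for each $n$, so there are no boundary terms at $x_i=0$. Because $b$ is tangent to the level sets of $S$, integration by parts does not differentiate $\gamma$. It gives $\E[\gamma\psi\,b\cdot\nabla w]=\E[\gamma w(\psi\cD b-b\cdot\nabla\psi)]$. By~\eqref{eq:psi} and $n/R=R/\log n$,
\begin{equation}\label{eq:parts}
\frac{\E[\gamma\psi\,b\cdot\nabla w]}{\E[\gamma\psi w]}=\E_\psi\cD b+o(R).
\end{equation}

Finally, Lemma~\ref{lem:absorb}(i) and~\eqref{eq:taylor} give $s\Xi(\ph)-s^2\|D\ph\|^2/2\le C_0$ for all $s>0$ when $\ph\ge0$ lives on one class. Optimizing over $s$ and summing over classes,
\begin{equation}\label{eq:upper}
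\Xi(\ph)\le C\|D\ph\|\qquad\text{for every regular }\ph\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 2: convexity.}
Let $\ph,\ph_*\ge0$ be nonzero, compactly supported regular fields living on the same class, with the support of $\ph$ strictly to the left of that of $\ph_*$. Put $b=(\bar\ph_*/\bar\ph)\ph-\ph_*$. Then $\sum_ib_i=0$, and $b\cdot\nabla w\le0$ because $\partial_iw$ increases with $x_i$ within a class. Also $\cD b=R\big((\bar\ph_*/\bar\ph)\xi(\ph)-\xi(\ph_*)\big)+O(\bar\ph_*)$. Thus~\eqref{eq:parts} gives
\begin{equation}\label{eq:swap}
\E_\psi\big[(\bar\ph_*/\bar\ph)\,\xi(\ph)\big]\le\E_\psi\xi(\ph_*)+o(1).
\end{equation}
In the limit, $\Xi(\ph)/\av{\ph}\le\Xi(\ph_*)/\av{\ph_*}$.

Comparison with fixed bumps on either side shows that $|\Xi(\ph)|\le C\av{\ph}$ for all $\ph\ge0$ supported in a given compact interval. So $\Xi$ has a locally bounded density, and the same inequality shows that this density is nondecreasing. In other words, there is a tuple $h$ of convex functions on $(0,\infty)$ with
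\[
\Xi(\ph)=\av{\ph h'}\qquad\text{for all compactly supported regular }\ph .
\]
Let $\beta_j=h_j'(\infty)\in(-\infty,\infty]$.

\medskip\noindent\textbf{Step 3: the two ends of the support.}
First work on class $j$ alone and let $K\to0$. We have $\|D(\iota\zeta_K)\|\to0$, so $\limsup\Xi(\iota\zeta_K)\le0$ by~\eqref{eq:upper}. Also
\[
\Xi(\iota\zeta_1)=\Xi(\iota\zeta_K)+\av{\iota(\zeta_1-\zeta_K)h'},
\]
and $h'$ is bounded above near $0$. Hence $xh_j'f_j$ is integrable near $0$, and $\Xi(\iota\zeta_K)\to-d_j$ for some $d_j\in[0,\infty)$. For any $\delta'>0$, the two fields $(\delta'\iota\pm(\tau-\tau_j'(0)\iota))\zeta_K$ are nonnegative for small $K$. Applying~\eqref{eq:upper} to them gives $\Xi(\tau\zeta_K)\to-\tau_j'(0)d_j$. Summing over classes, we obtain for every $K>0$
\begin{equation}\label{eq:defect}
\Xi(\iota\zeta_K)=\av{\iota\zeta_Kh'}-\sum_jd_j,\qquad
\Xi(\tau\zeta_K)=\av{\tau\zeta_Kh'}-\sum_j\tau_j'(0)d_j .
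\end{equation}

We next claim that
\begin{equation}\label{eq:constraints}
\liminf_{K\to\infty}\Xi(\iota\zeta_K)\ge-\delta,\qquad \limsup_{K\to\infty}\Xi(\tau\zeta_K)\le-\sigma .
\end{equation}
The first inequality follows from $\Xi(\iota)\ge-\delta$ and~\eqref{eq:upper}, since $\|D(\iota(1-\zeta_K))\|\to0$.

For the second, fix $K>2$ and a class $j$. On this class take a fixed bump $\ph$ supported in $[1,2]$ and take $\ph_*=\tilde\tau(1-\zeta_K)$. We always have $\bar\ph_*\le Cn$. By Lemma~\ref{lem:typical}(iv), overwhelmingly $\bar\ph_*\le C\E[V_j^2;V_j\ge K]+o(1)$. The field $b$ of Step 2 has $\sum_i|b_i|/x_i\le Cn(1+\bar\ph_*)$, so~\eqref{eq:swap} still holds. Summing over classes,
\[
\E_\psi\xi\big(\tilde\tau(1-\zeta_K)\big)\ge-C'\sum_j\E[V_j^2;V_j\ge K]-o(1),
\]
where $C'$ does not depend on $K$. On the support of $Q$, \eqref{eq:tautilde} and Lemma~\ref{lem:price} give $\xi(\tilde\tau)\le-\sigma+o(1)$. Moreover $\xi(\tilde\tau\zeta_K)=\xi(\tau\zeta_K)+O(\ell/R)$. Hence $\Xi(\tau\zeta_K)\le-\sigma+C'\sum_j\E[V_j^2;V_j\ge K]$, which proves~\eqref{eq:constraints}.

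\medskip\noindent\textbf{Step 4: creating one large value.}
Let $\ph$ be a regular field that vanishes for large $x$, and put $J=-\av{\ph}=-\av{\iota,D\ph}$. We claim that for each class $j$,
\begin{equation}\label{eq:jump}
J>0\ \text{ and }\ \Xi(\ph)+\beta_jJ>0\quad\Longrightarrow\quad 2\Xi(\ph)+\|D\ph\|^2+\alpha_j-2\ge0 .
\end{equation}
Choose a compactly supported bump $0\le\rho\le1$ living on class $j$, so far to the right that $\av{\rho}\Xi(\ph)+J\Xi(\rho)>0$. For an item $i$ of class $j$ and $s\in I=[1,1+1/\log n]$, define a new type $y=y^{i,s}(x)$ by
\[
y_l=x_l+s\theta\ph(x_l)\quad(l\ne i),\qquad y_i=x_i-s\theta\sum_{l\ne i}\ph(x_l).
\]
This map is injective and preserves $S$. Where $\psi(x)\rho(x_i)>0$, we have $y_i=(J+o(1))R>\ell$. Furthermore,
\[
\frac1n\sum_i\rho(x_i)(y^{i,s}-x)=s\theta b,\qquad b=\bar\rho\,\ph-\bar\ph\,\rho .
\]
On the support of $\psi$ we have $\cD b=R\big(\av{\rho}\Xi(\ph)+J\Xi(\rho)+o(1)\big)$. Since $w$ is convex and nonnegative, $w(y)\ge\nabla w(x)\cdot(y-x)$. So~\eqref{eq:parts} and~\eqref{eq:psi} yield
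\begin{equation}\label{eq:jumplower}
\frac1{n|I|}\sum_i\int_I\E\big[\psi(X)\rho(X_i)\gamma(S)\,w(y^{i,s}(X))\big]\,ds\ \ge\ c\log n\cdot\E[\gamma\psi w]\ \ge\ c\,\E[\gamma w].
\end{equation}

We now bound the left side from above by changing variables to $y$. The Jacobian is $\prod_{l\ne i}(1+s\theta\ph'(x_l))$. Use~\eqref{eq:taylor} for the items $l\ne i$, and $f_j(y_i)=n^{-(\alpha_j+1)/2+o(1)}$ for item $i$. Where $\psi(x)\rho(x_i)>0$, this gives
\[
\mathbf f(x)\,dx\le n^{\Xi(\ph)+\|D\ph\|^2/2+(\alpha_j+1)/2+o(1)}\,\mathbf f(y)\,dy .
\]
Next fix $y$ and $i$, and let $x(s)$ be the preimage of $y$. Suppose that $\psi(x(s))\rho(x_i(s))>0$ for at least one $s\in I$. Since $\ph$ is bounded and Lipschitz, throughout $I$ we have
\[
\frac{dx_i}{ds}=\theta\sum_{l\ne i}\frac{\ph(x_l(s))}{1+s\theta\ph'(x_l(s))}=-(J+o(1))R .
\]
So $\rho(x_i(s))>0$ only for a set of $s$ of measure $O(1/R)$. The left side of~\eqref{eq:jumplower} is therefore at most
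\[
\frac{C}{n|I|R}\;n^{\Xi(\ph)+\|D\ph\|^2/2+(\alpha_j+1)/2+o(1)}\;\E[\gamma w]\;\E_Q\#\{i:x_i>\ell\}.
\]
The last factor is bounded by Lemma~\ref{lem:typical}(iii), and $n|I|R=n^{3/2+o(1)}$. Comparing exponents proves~\eqref{eq:jump}.

\medskip\noindent\textbf{Step 5: producing a target.}
Define convex Lipschitz tuples $h^K$ by
\[
(h_j^K)'=\max(-K,\min(h_j',K))-\frac{d_j\one_{x<1/K}}{\pi_j\E[V_j;V_j<1/K]} .
\]
We show that, as $K\to\infty$,
\begin{equation}\label{eq:approx}
\liminf\av{h^K,\eta}\ge-\delta,\qquad\limsup\av{h^K,\iota}\le-\sigma,\qquad\limsup r_j(h^K)\le\alpha_j-2 .
\end{equation}
The first two statements follow from~\eqref{eq:defect}, \eqref{eq:constraints} and dominated convergence once we know $\av{\tau(h')^+}<\infty$. The third is trivial when $\beta_j\le0$. Note that the tuples $D\ph$ with $\ph$ as in Step 4 are dense in $\cH$, because they include all smooth compactly supported tuples with class means zero. There are two cases.

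\emph{Case 1: on these fields, $\Xi(\ph)$ is unbounded relative to $\|D\ph\|$.} Then the pairs $(D\ph,\Xi(\ph))$ are dense in $\cH\times\bR$. For $0<\beta<\beta_j$, let this pair approach $(-\beta\iota,-\beta^2\sigma^2)$. Then $J\to\beta\sigma^2$, so~\eqref{eq:jump} applies and gives $\beta^2\sigma^2\le\alpha_j-2$. Thus every $\beta_j$ is finite, and $\av{\tau(h')^+}<\infty$. Also $r_j(h^K)\le(\beta_j^+\sigma)^2\le\alpha_j-2$.

\emph{Case 2: $|\Xi(\ph)|\le C\|D\ph\|$ on these fields.} Then all $d_j$ vanish, and $h\in\cH$ by the Riesz representation theorem. The quantity $\av{\tau(h')^+}$ is the inner product of $\iota$ with a primitive of $(h')^+$, so it is finite. For large $K$, after matching values at $x=1$, the function $h^K$ lies between $h$ and a tangent to $h$ at $1$. Hence $h^K\to h$ in $\cH$, and $\av{h,\iota}\le-\sigma$.

For $0<\beta<\beta_j$, let $g$ be the component of $h$ orthogonal to $h-\beta\iota$. Then $\|g\|^2=\av{g,h}=\beta\av{g,\iota}$. If $g\ne0$, let $D\ph\to-g$. Then $J\to\|g\|^2/\beta$ and $\Xi(\ph)\to-\|g\|^2$, so~\eqref{eq:jump} applies and gives $\|g\|^2\le\alpha_j-2$. The vector $(h-\beta\iota)/(1+\beta)$ is nonzero and depends continuously on $(h,\beta)$ when $\av{h,\iota}<0$ and $\beta\in[0,\infty]$. Letting $\beta\uparrow\beta_j$ therefore gives the third statement of~\eqref{eq:approx}.

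To finish, add $(2\delta/m)\iota$ to $h^K$ for large $K$. This makes the inner product with $\eta$ nonnegative and raises the inner product with $\iota$ by $2\delta\sigma^2/m$. For any convex Lipschitz tuple $g$ we have $\sqrt{r_j(g)}=g_j'(\infty)^+\dist\big(\iota,\bR(g-g_j'(\infty)\iota)\big)$, so $\sqrt{r_j}$ rises by at most $2\delta\sigma/m$. Multiplying by a positive factor of at most $1+C\delta$ now produces a target. Hence $\kappa\le1+C\delta$, which is false for small $\delta$.
\end{proof}

\section{Above the Bundle Price}\label{sec:above}

On $W$ we must show that $\int_Wv\,d\mu\le0$ for convex nonincreasing $v$. Equality holds for constants, so estimates on exponents are not enough. We build a flow that starts on $\{S=p\}$ and deposits its mass on typical types, with only a small loss. Away from the price it follows the field in the next lemma.

\begin{lemma}\label{lem:field}
On $\{S\le2M\}$ there is a locally Lipschitz field $q$ with $\sum_iq_i=S$, $0\le q_i\le Cx_i(1+x_i)$ and $|\cD q|\le Cn$, and there is a constant $C_1\ge1$, such that:
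\begin{enumerate}
\item[(i)] $|q\cdot\nabla v|\le C_1|x\cdot\nabla v|$ for every symmetric, convex, nonincreasing $v$.
\item[(ii)] For each fixed $\eps_2>0$, overwhelmingly, $|t|\le|t_p|$ implies $\cD q\le(S/B)(t+\eps_2t^++n^{-\eps/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth bump $0\le\rho\le1$ supported in $[1,2]$, and let $\hat\rho_j$ be the average of $\rho(x_i)$ over class $j$. Let $\chi$ be a product of smooth cutoffs in $H/n^{3/4}$ and in the $\hat\rho_j$, chosen as follows. It equals $1$ if $H\ge-n^{3/4}$ and all $\hat\rho_j\ge\E\rho(V_j)/2$. It equals $0$ if $H\le-2n^{3/4}$ or some $\hat\rho_j\le\E\rho(V_j)/4$. Then $|x_i\partial_i\chi|\le Cn^{-3/4}$. With $T=\sum_i\tilde\tau(x_i)$, put
\[
q=\chi\,\frac ST\,\tilde\tau+(1-\chi)\,x .
\]
Where $\chi>0$, each class has at least $cn$ values in $[1,2]$, so $T\ge cn$. By~\eqref{eq:tautilde},
\begin{equation}\label{eq:Dq}
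\cD q=\chi\,\frac ST\,\cD\tilde\tau+(1-\chi)H+O(\ell).
\end{equation}
The stated bounds on $q$ and $\cD q$ follow.

For (i), suppose $\chi>0$. Within a class, $|\partial_iv|$ decreases as $x_i$ increases. Hence $|\partial_iv|\le|x\cdot\nabla v|/(cn)$ when $x_i>2$. When $x_i\le2$ we have $\tilde\tau(x_i)\le Cx_i$. So $|\tilde\tau\cdot\nabla v|\le C(1+T/n)|x\cdot\nabla v|$, which gives (i).

For (ii) we use Lemma~\ref{lem:typical}, and each statement below holds overwhelmingly. If $H\ge-n^{3/4}$, then $\hat\rho_j=\E\rho(V_j)+o(1)$ and $\chi=1$. So wherever $\chi<1$, we have $H<-n^{3/4}<(S/B)t$.

Where $\chi>0$, we have $|H|\le2n^{3/4}$. Since $\tau$ is eventually increasing, it is the sum of a nonnegative nondecreasing tuple and a tuple with bounded derivative that is eventually constant. Parts (iv) and (ii) of Lemma~\ref{lem:typical} then give
\[
T\le\sum_i\tau(\min(x_i,\ell))\le B^2+Cn^{1-\eps/2}.
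\]
Part (ii), applied to $\tau\zeta_K$ for a large fixed $K$, gives $T\ge\sum_i(\tau\zeta_K)(x_i)-O(\ell)\ge B^2/(1+\eps_2)$. Substitute these bounds and $\cD\tilde\tau\le Bt+C\ell$ into~\eqref{eq:Dq}.
\end{proof}

\begin{lemma}\label{lem:flow}
Suppose $\kappa>1$, and let $\delta_1>0$. There is $t_*>0$ such that for large $n$ there is a locally Lipschitz field $z$ on $\{S\ge p\}$, with $z_i/x_i$ and $\cD z$ bounded, that has the following properties.
\begin{enumerate}
\item[(i)] $z=x$ on $\{S=p\}$, and $z=0$ for $t\ge t_*$.
\item[(ii)] If $v$ is symmetric, convex and nonincreasing, then $(x-z)\cdot\nabla v\le0$. Moreover, $(x-z)\cdot\nabla v\le-\frac12|x\cdot\nabla v|$ for $t\ge-t_*-2$.
\item[(iii)] For admissible $Q$, we have $\E_Q\cD z\le\frac12$ if $Q$ is supported on $\{t_p\le t\le-t_*\}$, and $\E_Q\cD z\le1+\delta_1$ if $Q$ is supported on $\{|t|\le t_*\}$.
\end{enumerate}
\end{lemma}

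\begin{proof}
We take $z=c_1x+c_2q$ with scalar functions $c_1$ and $c_2\ge0$. By Lemma~\ref{lem:field}(i),
\begin{equation}\label{eq:cost}
(x-z)\cdot\nabla v\le-(1-c_1-C_1c_2)\,|x\cdot\nabla v| .
\end{equation}
We will choose constants $L$, $\eps_1$, $t_*$ and $\eps_2$, in this order. In all cases $|\cD z|\le Cn$, so the failure of an overwhelming event contributes $o(1)$ to $\E_Q\cD z$.

\medskip\noindent\emph{The layer next to the price.}
Put $s=|t_p|(t-t_p)$ and consider the layer $0\le s\le2L$, on which $S=p+o(R)$. Let $H_*=N|t_p|\sim mR/\sigma$ and $a=-H/H_*$. By Proposition~\ref{prop:below}, there is $\delta\in(0,1)$, independent of $L$, such that $Q(a<\delta)\to0$ uniformly over admissible $Q$ supported on the layer.

Let $\hat a$ be a smooth nondecreasing function of $a$, with values in $[\delta/2,3]$ and compactly supported derivative, that equals $a$ on $[\delta,2]$ and is at most $a$ on $[2,\infty)$. Define
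\[
\omega=\zeta(a)\,\frac{e^{-\hat as}-e^{-s}}{1-\hat a}.
\]
This extends smoothly to $\hat a=1$, and $0\le\omega\le se^{-\delta s/2}$. Writing $\zeta_L=\zeta_L(s)$, set
\[
c_1=e^{\eps_1s}\big(\zeta_Le^{-\hat as}+\zeta_L'\omega\big),\qquad
c_2=e^{\eps_1s}\big((1-\zeta_L)e^{-s}-\zeta_L'\omega\big).
\]
At $s=0$ this gives $z=x$. We require $\eps_1\le\delta/2$ and $e^{2L\eps_1}\le2$. For $s\le L$ we then have $c_1\le1$ and $c_2=0$. For $L\le s\le2L$ we have $|c_1|+c_2\le Ce^{-\delta L/2}$, and we choose $L$ so that $c_1+C_1c_2\le1/2$ there.

Along both $x$ and $q$, the derivative of $s$ is $(1+o(1))H_*$, and the derivative of $a$ is $O(n/R)=o(H_*)$. Overwhelmingly $\cD q\le-(1-o(1))H_*$ on the layer, and then
\begin{align*}
\cD z/H_*&\le-c_1a-c_2-\partial_s(c_1+c_2)+o(1)\\
&=e^{\eps_1s}\Big[\zeta_Le^{-\hat as}(\hat a-a)+|\zeta_L'|\big(e^{-\hat as}-e^{-s}-(1-a)\omega\big)\Big]-\eps_1(c_1+c_2)+o(1).
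\end{align*}
If $a\ge\delta$, the bracket is nonpositive. Indeed $\hat a\le a$, and the factor multiplying $|\zeta_L'|$ equals $(1-\zeta(a))(e^{-\hat as}-e^{-s})\le0$. The event $a<\delta$ has probability $o(1)$, and on it the bracket is overwhelmingly bounded because $H\le CR$. Since $c_1+c_2\ge e^{-6L}$, we conclude that $\E_Q\cD z\le0$ for large $n$ whenever $Q$ is supported on the layer.

\medskip\noindent\emph{Beyond the layer.}
The layer ends at $t_1=t_p+2L/|t_p|$, where $c_1=0$ and $c_2=e^{2L(\eps_1-1)}$. For $t\ge t_1$, put $c_1=0$ and
\[
c_2=\frac{A(t)P(t)}{N},\qquad P(t)=\exp\Big(\frac{t^2}2+\frac{\eps_2(t^+)^2}2+n^{-\eps/4}t\Big).
\]
Continuity at $t_1$ determines $A(t_1)$. Since $t_1^2/2=t_p^2/2-2L+o(1)$, Lemma~\ref{lem:price} gives $A(t_1)\to\sqrt{2\pi}\,e^{2L\eps_1}$. Let $A$ be constant on $[t_1,-t_*]$. On $[-t_*,t_*]$ let it decrease to zero with derivative proportional to $e^{-t^2/2}$, and let it vanish afterwards.

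The function $c_2$ decreases on $[t_1,-t_*]$ and is $O(1/N)$ afterwards. So $C_1c_2\le1/2$, and (ii) follows from~\eqref{eq:cost}. By Lemma~\ref{lem:field}(ii), overwhelmingly
\[
\cD z=c_2\cD q-(S/B)c_2'\le-(S/M)A'(t)P(t).
\]
The right side is zero for $t<-t_*$. For $|t|\le t_*$ it is at most
\[
\frac{\exp(2L\eps_1+\eps_2t_*^2/2)}{2\Phi(t_*)-1}+o(1).
\]
Choose $\eps_1$ small, then $t_*$ large, then $\eps_2$ small, so that this fraction is below $1+\delta_1$. This proves (iii).
\end{proof}

Two inequalities for monotone functions will absorb the loss $\delta_1$. Neither uses convexity, and both are proved in Appendix~\ref{app:iso}.

\begin{lemma}\label{lem:small}
There is $\eps_0\in(0,1)$, independent of $n$, such that $\int g\,d\mu\ge0$ for every nonnegative, nondecreasing, bounded Lipschitz function $g$ on $\bR^n_{\ge0}$ with $\Pr(g>0)\le\eps_0$.
\end{lemma}

\begin{lemma}\label{lem:poincare}
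There is $C_2$ such that, for large $n$, every $t_*>0$ and every nonnegative nonincreasing Lipschitz $v$ with $\Pr(v=0)\ge\eps_0$,
\[
\E[v;\,t\ge-t_*]\le C_2\Big(\E\big[|X\cdot\nabla v|;\,t\ge-t_*-2\big]+\E[v;\,-t_*-2\le t\le-t_*]\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $u$ be a symmetric feasible utility. All lower bounds on $n$ below are independent of $u$. Put $v_0=u-(S-p)$, which is symmetric, convex and nonincreasing. By~\eqref{eq:rev}, the revenue of $u$ minus that of the grand bundle is
\[
\int_Zu\,d\mu+\int_Wv_0\,d\mu .
\]

If $u$ is not zero on $Z$, let $Q$ be the admissible measure proportional to $u\one_Z\mathbf f$. Proposition~\ref{prop:below} applies to arbitrary sequences, so it holds uniformly in $u$. Together with Lemma~\ref{lem:typical}(i), it gives $\E_QH\le-(\delta-o(1))R<0$. Thus $\int_Zu\,d\mu\le0$.

For the second integral, choose a number $y$ with $\Pr(v_0<y)\le\eps_0\le\Pr(v_0\le y)$. Put $v=(v_0-y)^+$ and $g=(y-v_0)^+$. Since $\mu(W)=0$,
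\[
\int_Wv_0\,d\mu=\int_Wv\,d\mu-\int_Wg\,d\mu .
\]
Applying Lemma~\ref{lem:small} to $\min(g,K,K(S-p)^+)$ and letting $K\to\infty$ gives $\int_Wg\,d\mu\ge0$.

Finally, take $z$ from Lemma~\ref{lem:flow} with $\delta_1=1/(2C_2)$. The field $x-z$ vanishes on $\{S=p\}$, so integration by parts gives
\begin{align*}
\int_Wv\,d\mu&=\E\big[(X-z)\cdot\nabla v+(\cD z-1)v;\,W\big]\\
&\le-\tfrac12\E\big[|X\cdot\nabla v|;\,t\ge-t_*-2\big]-\tfrac12\E[v;\,t_p\le t\le-t_*]+\delta_1\E[v;\,t\ge-t_*].
\end{align*}
Here we used part (iii) of the lemma with the weight $w=v$. The last line is nonpositive by Lemma~\ref{lem:poincare}.
\end{proof}

\section{Beating the Grand Bundle}\label{sec:beat}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose a target $h$ with $r_j(h)<\alpha_j-2$ for all $j$. The tuple $h+\iota/\sigma$ is convex, is orthogonal to $\iota$, and has inner product at least $m/\sigma$ with $\eta$. After adding a small multiple of it to $h$, we may assume $\av{h,\eta}>0$. Let $G=\|h\|^2-1>0$.

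Let $g$ be $h+c_n\iota$, centered on each class, with $c_n$ chosen so that $Y=\sum_ig(X_i)$ is uncorrelated with $S$. Then $c_n\to1/\sigma$ and $\Var Y\sim nG$. Put $A=\sum_iX_ig'(X_i)$, so that $\E A/n\to\av{h,\eta}+m/\sigma$. Fix a constant $b>2/\sigma+\sup|h'|$, and write $\Delta=S-p$. For real $y$, consider
\[
u_y=\max\Big\{0,\ \Delta,\ \frac\Delta2+\frac{Y-y}{2b}\Big\}.
\]
This function is nonnegative and convex with gradient in $[0,1]^n$, so it defines a mechanism. The third term is the largest when $V:=Y-b|\Delta|>y$. Almost everywhere, the payment exceeds the payment under the grand bundle by $\Gamma_y/(2b)$, where
\[
\Gamma_y=\big(A-(Y-y)-bp\sgn\Delta\big)\one_{V>y}.
\]
Since $A\le b(p+|\Delta|)$, we have $\Gamma_y\le2bp\,\one_{V>y}$. Payments are at least $-u_y(0)$, so $\Gamma_y\ge-Cn\one_{V>y}$ for $y\ge0$. Let $I=[(G-\delta)R,(G+\delta)R]$ for a small $\delta>0$. It suffices to show that
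\begin{equation}\label{eq:goal}
\int_I\theta e^{\theta y}\,\E\Gamma_y\,dy>0 .
\end{equation}

\medskip\noindent\emph{The main term.}
First integrate over all $y$, and only on the event $\cA$:
\begin{equation}\label{eq:mainterm}
\int_{\bR}\theta e^{\theta y}\,\E[\Gamma_y;\cA]\,dy=\E\big[e^{\theta V}(A-b|\Delta|-1/\theta-bp\sgn\Delta);\cA\big].
\end{equation}
Let $\theta_0=(M-p)/B^2\sim\theta/\sigma$. Let $\tilde\E$ denote expectation under the probability measure proportional to $e^{\theta Y-\theta_0\Delta}\one_\cA\mathbf f$. By Lemma~\ref{lem:tilt}, its normalizing constant is $n^{(G-1)/2+o(1)}$. Under this measure, $\Delta/B$ is within $O(n^{-c})$ of standard normal, and $A$ has mean $\E A+o(n)$ and variance $O(n)$.

The remaining weight is $\Omega=e^{\theta_0\Delta-b\theta|\Delta|}\le1$. Since $\theta B$ is of order $\sqrt{\log n}$,
\[
\tilde\E[\Omega;\pm\Delta>0]=\frac{1+o(1)}{\sqrt{2\pi}\,B\,(b\theta\mp\theta_0)} .
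\]
Hence $\tilde\E\Omega$ is of order $1/\sqrt{\log n}$, and $\tilde\E[\Omega\sgn\Delta]/\tilde\E\Omega\to1/(b\sigma)$. Also $\Omega\,(b|\Delta|+1/\theta)=O(\sqrt n)$. Therefore
\[
\tilde\E\big[\Omega(A-b|\Delta|-1/\theta-bp\sgn\Delta)\big]=n\big(\av{h,\eta}+o(1)\big)\tilde\E\Omega .
\]
So~\eqref{eq:mainterm} is positive and equals $n^{(G+1)/2+o(1)}$.

\medskip\noindent\emph{Thresholds outside $I$.}
For $\lambda=1\pm\delta/G$ we have $\lambda\theta V\le\lambda\theta Y-\theta_0\Delta$. Lemma~\ref{lem:tilt} gives
\[
\Pr(V>y,\ \cA)\le n^{(\lambda^2G-1)/2+o(1)}e^{-\lambda\theta y}.
\]
Use the plus sign above $I$ and the minus sign below it. The thresholds outside $I$ then contribute at most $n^{(G+1)/2-\delta^2/(2G)+o(1)}$ to~\eqref{eq:mainterm}, which is negligible.

\medskip\noindent\emph{Types with a large value.}
Suppose that $V>(G-\delta)R$ and some value exceeds $\ell$. Among the classes containing such a value, let $j$ have the largest $\beta_j$. Let $\tilde g$ be $h-\beta_j^+\iota$, centered on each class. Since $V\le Y-(c_n+\beta_j^+)\Delta$,
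\[
\sum_i\tilde g(X_i)\ge\big(G+1+\sigma\beta_j^+-\delta-o(1)\big)R=\big(\av{h,\tilde g}-\delta-o(1)\big)R .
\]
The tuple $\tilde g$ is nonincreasing on every class that contains a value above $\ell$. So the same bound holds for $\sum_i\tilde g(\min(X_i,\ell))$. This sum has terms of size $O(\ell)$, mean $O(\ell)$ and variance $(1+o(1))n\|\tilde g\|^2$.

Take a union bound over the item of class $j$ that exceeds $\ell$, and apply Bernstein's inequality to the other items. Since $\av{h,\tilde g}^2/\|\tilde g\|^2=G+1-r_j(h)$, the probability of this case is at most
\[
n\Pr(V_j>\ell)\cdot n^{-(G+1-r_j(h))/2+O(\delta)}\le n^{-(G+1)/2-(\alpha_j-2-r_j(h))/2+O(\delta+\eps)}.
\]
Multiplying by $Cn\int_I\theta e^{\theta y}\,dy\le Cn^{1+G+\delta}$ bounds the resulting loss in~\eqref{eq:goal}. We are free to take $\delta$ and $\eps$ small. As $r_j(h)<\alpha_j-2$ for every $j$, the total loss is then at most $n^{(G+1)/2-c}$. This proves~\eqref{eq:goal}.
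\end{proof}

\section{Evaluating the Threshold}

\subsection{A Closed Form for Two Classes}

\begin{theorem}\label{thm:two}
In the setting of Theorem~\ref{thm:main}, suppose that every elasticity $\eta_j$ is concave. Then the infimum defining $\kappa$ may be restricted to linear tuples. Suppose further that $k=2$. Number the classes so that $\lambda_j=m_j/\sigma_j^2$ satisfies $\lambda_1\le\lambda_2$, and let $a_j=\pi_j\sigma_j^2/\sigma^2$. Then
\[
\frac1\kappa=a_2\,(\alpha_2-2)\Big(\frac{\lambda_2}{\lambda_1}-1\Big)^2 .
\]
\end{theorem}

\begin{proof}
The function $\eta_j-1-(m_j/\sigma_j^2)(x-m_j)$ is concave and orthogonal to all affine functions in $L^2(f_j)$. Unless it vanishes, it therefore changes sign twice: it is nonnegative on an interval $[x_1,x_2]$ and nonpositive outside. A convex function $h_j$, minus its secant through $x_1$ and $x_2$, has the opposite signs. Hence
\[
\Cov\big(h_j(V_j),\eta_j(V_j)\big)\le m_jb_j,\qquad\text{where } b_j=\Cov(h_j(V_j),V_j)/\sigma_j^2\le\beta_j .
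\]
Replacing each $h_j$ by $b_jx$ thus turns a target into a target. It increases neither $\|h\|$ nor any $\beta_j$, so by~\eqref{eq:r} it increases no $r_j$.

Now let $k=2$ and $y_j=\sigma b_j$. The conditions on a target become $a_1y_1+a_2y_2=-1$ and $a_1\lambda_1y_1+a_2\lambda_2y_2\ge0$. Eliminating $y_1$ gives $a_2(\lambda_2-\lambda_1)y_2\ge\lambda_1$. If $\lambda_1=\lambda_2$, there is no target. Otherwise $y_1<0<y_2$, so $r_1=0$. The tuple $h-b_2\iota$ spans the linear tuples living on class~$1$, so $r_2=a_2y_2^2$. Taking the smallest feasible $y_2$ gives the formula.
\end{proof}

\subsection{Small Contaminations}

\begin{corollary}\label{cor:dense}
Fix densities and proportions as in Theorem~\ref{thm:main}. There is $\alpha_*>2$ with the following property. For every $\alpha\in(2,\alpha_*)$ and every sufficiently small $\nu>0$, the instances with densities $(1-\nu)f_j+\nu\,\alpha(1+x)^{-\alpha-1}$ have $\kappa>1$. In these instances the grand bundle is optimal for all large $n$.
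\end{corollary}

\begin{proof}
We first bound $\max_jr_j(h)$ from below for a target $h$ in an arbitrary instance. Since $\av{h+\iota/\sigma,\eta}\ge m/\sigma$, we have $G\ge m^2/(\sigma\|\eta\|)^2$. Let $\beta=\max_j\beta_j$. It is positive, since otherwise $\av{\iota h'}\ge0$ would force $h'=0$. Put
\[
C_*=\max_j\sup_{y>0}\frac{\E[\tau_j(V_j);V_j\le y]}{\E[V_j;V_j\le y]} .
\]
As $\beta-h'$ is nonnegative and nonincreasing,
\[
\sigma\le\av{\tau(\beta-h')}\le C_*\av{\iota(\beta-h')}\le C_*\beta m .
\]
By~\eqref{eq:r}, $\max_jr_j(h)$ has a positive lower bound that depends continuously on $m$, $\sigma$, $\|\eta\|$ and $C_*$.

Let $2<\alpha<\min(3,\alpha_1,\dots,\alpha_k)$. The mixtures are power-law densities with tail index $\alpha$. Their elasticities are pointwise averages of those of the components, so they are bounded independently of $\alpha$ and $\nu$. As $\nu\to0$, their means and variances converge to those of the $f_j$. The constant $C_*$ also stays below a bound independent of $\alpha$. For $y\le1$ this follows from $\tau_j\le m_jF_j/f_j\le Cx$, and for $y\ge1$ the ratio is at most $\sigma_j^2/\E[V_j;V_j\le1]$. So there is $r_*>0$, independent of $\alpha$, such that $\kappa\ge r_*/(\alpha-2)$ for small $\nu$. Take $\alpha_*=\min(2+r_*,3,\alpha_1,\dots,\alpha_k)$.
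\end{proof}

\section{Numerical Example: Many Items from Two Power Laws}

The density $\alpha(1+x)^{-\alpha-1}$ has the concave elasticity $(\alpha+1)x/(1+x)$, so Theorem~\ref{thm:two} applies. Its variance is $\alpha/((\alpha-1)^2(\alpha-2))$, and its mean-to-variance ratio is $(\alpha-1)(\alpha-2)/\alpha$. Let class~$1$ have density $5(1+x)^{-6}$, so that $\sigma_1^2=5/48$ and $\lambda_1=12/5$. Two choices for class~$2$ give the following values.

\begin{center}
\begin{tabular}{c|c|c|c}
$f_2$ & $\sigma_2^2$ & $\lambda_2/\lambda_1$ & $1/\kappa$\\ \hline
$6(1+x)^{-7}$ & $3/50$ & $25/18$ & $49a_2/81$\\
$7(1+x)^{-8}$ & $7/180$ & $25/14$ & $605a_2/196$
\end{tabular}
\end{center}

In the first row $\kappa>1$, because $a_2<1$. In the second row $a_2=28\pi_2/(75\pi_1+28\pi_2)$, so $\kappa>1$ exactly when $409\pi_2<525\pi_1$.

\begin{example}
Suppose that independent items have the two densities $5(1+x)^{-6}$ and $6(1+x)^{-7}$ of~\cite{DDT13}, in any positive limiting proportions. Then the grand bundle is optimal for all large $n$. If the second density is $7(1+x)^{-8}$ instead, the grand bundle is optimal for all large $n$ when $\pi_2/\pi_1<525/409$, and strictly suboptimal for all large $n$ when $\pi_2/\pi_1>525/409$.
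\end{example}

\appendix

\section{Locating the Bundle Price}\label{app:tilt}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
The tilted measure is a product measure, and $|\theta g(X_i)|\le C\theta\ell\le n^{-c}$ on $\cA$. For $r=0,1,2$ we have $\E[X_i^r;X_i>\ell]\le C\ell^{r-\alpha_0}$. Also $\E[(1+X_i)^3;X_i\le\ell]\le C\ell$. Expanding the exponential, with all functions evaluated at $X_i$, gives
\begin{align*}
\E[e^{\theta g};X_i\le\ell]&=1+\theta^2\E g^2/2+O(n^{-1-c}),\\
\E[\tilde ge^{\theta g};X_i\le\ell]&=\theta\,\E[g\tilde g]+O(n^{-1/2-c}),\\
\E[\tilde g^2e^{\theta g};X_i\le\ell]&=\E\tilde g^2+O(n^{-c}).
\end{align*}
The formulas for the normalizing constant, mean and variance follow. The summands of $S$ are at most $\ell$, so the Berry--Esseen theorem applies with error $O(\ell/\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
By~\eqref{eq:rev}, a price $s$ earns $\int(S-s)^+d\mu$. This has derivative $-\mu(S>s)$, so $\mu(S>p)=0$.

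In the rest of this proof $t$ is a real parameter. We claim that
\[
\Pr(S\le M+Bt)=(1+o(1))\Phi(t)\qquad\text{uniformly for }-2\sqrt{\log N}\le t\le0 .
\]
By Harris's inequality, intersecting this decreasing event with $\cA$ changes its probability by a factor between $\Pr(\cA)=1-o(1)$ and $1$. Apply Lemma~\ref{lem:tilt} with $\theta G=t(S-M)/B$, and put $Y=(S-M)/B-t$. The probability becomes $e^{-t^2/2+o(1)}\tilde\E[e^{-tY};Y\le0]$, where under the tilt $Y$ is within $O(n^{-c})$ of standard normal. The integrand has total variation at most $2$. Its normal expectation is $e^{t^2/2}\Phi(t)\ge c/(1+|t|)$. This proves the claim.

The price $M+Bt$ earns $M+B\Psi(t)$, where $\Psi(t)=t-(N+t)\Pr(S\le M+Bt)$. Let $t_0<0$ solve $N\Phi'(t_0)=1$, and write $t=t_0+y/|t_0|$. Uniformly for $|y|\le2$,
\[
|t_0|\,(\Psi(t)-t_0)=y-e^y+o(1).
\]
The function $y-e^y$ has its unique maximum, $-1$, at $y=0$. For nonnegative prices with $y<-2$, the left side is at most $y$. For $y>2$ and $t\le0$, convexity of $\Phi$ on $(-\infty,0]$ and the tangent at $y=1$ give $|t_0|N\Phi(t)\ge(e-o(1))y$. The left side is then at most $-y$. Prices above $M$ earn at most $\E[S;S\ge M]=(1/2+o(1))M$. So the optimal price has $y\to0$, which gives $N\Phi'(t_p)\to1$.
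\end{proof}

\section{Two Inequalities for Monotone Functions}\label{app:iso}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
For $0<\nu\le1$ put $J(s)=s-s^{1+\nu}$. On $[0,1]$ we have $J(s)\le s$ and $J(s)\le\nu(1-s)$. Since $\alpha_j>2$, we have $1-F_j\le xf_j/2$ for large $x$. On the remaining bounded interval, $F_j\le Cxf_j$. So for small $\nu$,
\[
J(1-F_j(x))\le xf_j(x)/2\qquad\text{for all }x\text{ and }j.
\]
We use the following inequality of Lata{\l}a and Oleszkiewicz~\cite{LO}. If $Y\ge0$ is a bounded function of independent variables and $\E_i$ integrates out the $i$th variable, then
\[
\E Y^{1+\nu}-(\E Y)^{1+\nu}\le\sum_i\E\big[\E_iY^{1+\nu}-(\E_iY)^{1+\nu}\big].
\]
Let $\eps_0=2^{-1/\nu}$ and take $Y=\one_{g>y}$ for $y>0$. This gives
\[
\tfrac12\Pr(g>y)\le J(\Pr(g>y))\le\sum_i\E J\big(\Pr(g>y\mid X_{-i})\big).
\]
Now integrate over $y$. Because $g$ is nondecreasing, the $i$th term becomes
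\[
\E\int_0^\infty J(1-F(x))\,\partial_ig(x,X_{-i})\,dx\le\tfrac12\E[X_i\partial_ig],
\]
where $F$ is the distribution function of $X_i$. Hence $\E g\le\E[X\cdot\nabla g]$. By~\eqref{eq:rev}, this is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
Let $\omega$ be the function of $t$ that is $0$ for $t\le-t_*-1$, is $1$ for $t\ge-t_*$, and is linear in between. For $y>0$, let $U=\{v>y\}$, a decreasing set, and let $G=\omega\one_U$. Let $\cF$ record which values exceed $B$ and what these values are.

With probability $1-o(1)$ no value exceeds $B$. The conditional law of $X$ given $\cF$ stochastically dominates its law given that event. So $\Pr(X\notin U\mid\cF)\ge\eps_0/2$ for large $n$. By the Cauchy--Schwarz inequality,
\[
\Var(G\mid\cF)\ge\tfrac12\eps_0\,\E[G^2\mid\cF].
\]
Let $X^i$ be $X$ with $X_i$ replaced by an independent copy $X_i'$. Given $\cF$, the values that are at most $B$ are independent, with densities at most twice the original ones. The Efron--Stein inequality~\cite{BLM}, applied conditionally, gives
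\[
\tfrac12\eps_0\,\E G^2\le2\sum_i\E\big[\big((G(X)-G(X^i))^+\big)^2;\,X_i\le B\big].
\]

A term on the right can be nonzero in two ways. If $X\in U$ and $X^i\notin U$, it is at most $\omega(X)^2$. If both points lie in $U$, then $X_i'<X_i\le B$, the point $X^i$ has $-t_*-2\le t\le-t_*$, and the term is at most $X_i^2/B^2$. The value $X_i$ is independent of $X^i$, and $\sum_i\E X_i^2\le CB^2$. Integrating over $y>0$ therefore gives
\[
\E[\omega^2v]\le C\sum_i\E\big[\omega(X)^2(v(X)-v(X^i))^+\big]+C\,\E[v;\,-t_*-2\le t\le-t_*].
\]
Finally, write $(v(X)-v(X^i))^+$ as the integral of $|\partial_iv|$ over $X_i<x<X_i'$. Since $\omega$ is nondecreasing, the $i$th term of the sum is at most
\[
\E\int_0^\infty\big(\omega^2|\partial_iv|\big)(x,X_{-i})\,F(x)(1-F(x))\,dx\le C\,\E\big[\omega^2X_i|\partial_iv|\big],
\]
by~\eqref{eq:hazard}. Summing over $i$ proves the lemma, with a constant that does not depend on $t_*$.
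\end{proof}

\end{document}
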